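\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{ass}{Assumptions}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\br}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Integral-Type Bootstrap Tests for Incomplete Functional Pairs Keep Their Level under Every Covariance Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

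\section*{Abstract}
Baumeister, Pauly and Smaga introduced parametric bootstrap tests for the mean functions of paired curves with one incompletely observed arm. They proved validity for a fixed, regular and nondegenerate process. We show that their integral-type tests need no assumption on the dependence across the domain. Under conditions on the pointwise distributions alone, chiefly uniformly integrable fourth moments, the tests asymptotically keep every level below one half, uniformly over all covariance functions and all grids. This includes models in which the bootstrap is inconsistent, because its error is then an added independent normal variable, which can only raise the critical value. The tests are asymptotically exact if and only if the effective rank of the standardized covariance is of smaller order than the number of complete pairs. We also show that their separation rate is minimax optimal among uniformly valid tests, and that uniform validity fails with fewer than four moments. For a fixed process, uniformly integrable second moments suffice and the ratio of the two sample sizes is arbitrary. The supremum-type tests remain valid under a functional central limit theorem with a nondegenerate limit, but can have size one if the variance vanishes at the endpoints.

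\textbf{Keywords:} Effective Rank, Ehrhard's Inequality, Minimax Testing, Missing Data, Studentization.

\section{Introduction and Motivation}
Paired curves arise when a signal is recorded twice on each subject, and dropout often leaves only the first recording. Baumeister, Pauly and Smaga (2026) test the equality of the two mean functions in this design. They build on Amro et al.\ (2021) for scalar data and on Smaga (2020) for complete functional pairs. Their statistics integrate or maximize a pointwise studentized quadratic form, and critical values come from a Gaussian parametric bootstrap. Their Theorems 2 and 3 justify this for one fixed process. They assume a moment condition (A1), positive definiteness (A2), proportional sample sizes (A3), and an increment and entropy condition (A4).

Such a theorem leaves open whether a given large sample protects the level for all covariance structures. Noisy curves on a fine grid can have more relevant principal components than there are subjects. This is particularly likely when few pairs are complete.

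The closest results come from high-dimensional statistics. For unstudentized Euclidean and Hilbert norms, Gaussian or bootstrap approximations are given by Xu et al.\ (2014), Fang and Koike (2024), Chakraborty and Das (2026) and Naumov et al.\ (2026). Under coordinatewise moment conditions, these require the dimension, or an effective dimension, to be small relative to the sample size. Fang and Koike show that dimension $o(n)$ is necessary in the isotropic case. Wang and Xu (2022) allow arbitrary covariances, but use an unstudentized statistic and assume a moment equivalence for all positive quadratic forms of an observation. They also argue heuristically that the empirical bootstrap fails through the bias of the plug-in estimator of $\tr\Sigma^2$, which is known from Bai and Saranadasa (1996). Coordinatewise studentized sums are treated by Srivastava and Du (2008), Feng et al.\ (2015) and Zhang et al.\ (2020) in Gaussian or factor-type models. We know of no level guarantee for a studentized bootstrap test of this kind that restricts neither the dimension nor the joint law across the domain.

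We prove such a guarantee for all three integral-type tests of Baumeister et al., without altering them. We also give a necessary and sufficient condition for the conclusion of their bootstrap theorem, and we determine the optimal separation rate. The argument identifies the limit of the bootstrap distribution also where it differs from the null distribution. It then compares the two by the inequality of Ehrhard (1983).

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:methods} contains the results on level and power. Section~\ref{sec:examples} gives two counterexamples, and Section~\ref{sec:end} lists open questions. Proofs are collected in Appendix~\ref{sec:proofs}.

\section{A Model of Matched Pairs without Regularity Conditions}\label{sec:model}
Let $(\cT,\lambda)$ be a probability space with a countably generated $\sigma$-field, such as an interval or a finite grid with the uniform distribution. We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(\lambda;\br^2)$. The trace, Hilbert--Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\op$.

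Let $X=(X_1,X_2)^\top$ be a jointly measurable process on $\cT$ with mean $\eta=(\eta_1,\eta_2)^\top$ and covariance $\Gamma(s,t)=\Cov(X(s),X(t))$. Points with $\Gamma(t,t)=0$ contribute nothing to the statistics and are removed. Of $n$ independent copies $x_j$ of $X$, those with $j\in J_1$ are observed completely, and those with $j\in J_2$ in the first arm only. The sets $J_g$ are deterministic and have sizes $n_g$. The null hypothesis is $\mathcal H_0:\eta_1=\eta_2$.

All limits refer to $m=\min\{n_1,n_2\}\to\infty$. The domain and the law of $X$ may change with $n$. We call the model \emph{fixed} if they do not.

Let $\bar x_g$ and $\hat\Gamma_g$ be the sample mean and the unbiased sample covariance function of group $g$. Put
\[
A_1=\begin{pmatrix}1&-1\\0&-1\end{pmatrix},\qquad A_2=\begin{pmatrix}0&0\\1&0\end{pmatrix},
\]
\[
\hat y=A_1\bar x_1+A_2\bar x_2,\qquad \hat V(t)=\sum_{g=1}^2n_g^{-1}A_g\hat\Gamma_g(t,t)A_g^\top .
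\]
Both are observable, since $A_2$ discards the second arm. They equal $\mathbf A\hat{\boldsymbol\mu}$ and $n^{-1}\mathbf A\hat{\boldsymbol\Sigma}(t,t)\mathbf A^\top$ in the notation of Baumeister et al. The covariance function of $\hat y$ is $V=\sum_gn_g^{-1}A_g\Gamma A_g^\top$.

The Wald-type, \textsc{anova}-type and modified \textsc{anova}-type statistics correspond to the maps
\[
\pi B=B,\qquad \pi B=\tr(B)\,\Id,\qquad \pi B=\operatorname{diag}(B_{11},B_{22}).
\]
Fix any one of them. With $B^+$ the Moore--Penrose inverse, define
\begin{gather*}
\eps(t)=(\Gamma(t,t)^+)^{1/2}(X(t)-\eta(t)),\qquad L(t)=((\pi V(t,t))^+)^{1/2},\\
B_g(t)=n_g^{-1/2}L(t)A_g\Gamma(t,t)^{1/2},\qquad R(s,t)=L(s)V(s,t)L(t).
\end{gather*}
We identify kernels with integral operators and set
\[
d_n=\tr R\in[1,2],\qquad \tau_n=\|R\|_2,\qquad r_n=d_n^2/\tau_n^2,\qquad \sigma_n=\tau_n+n_1^{-1/2}.
\]
The number $r_n$ is the \emph{effective rank}. For white noise on $p$ grid points it lies between $p$ and $2p$.

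\begin{ass}
There is a $q\ge2$ for which the following hold.
\begin{enumerate}[label=(B\arabic*)]
\item The variables $|\eps(t)|^q$ are uniformly integrable over $t$ and $n$.
\item $\min\{r_n,n_1\}=O(m^{2-4/q})$.
\item At least one of the following is true.
\begin{enumerate}[label=(\alph*)]
\item There is a $K\ge1$ with $\Pr(|u^\top\eps(t)-y|\le h)\le Kh^{1/K}$ for all $n$, $t$, $y\in\br$, $h>0$ and all unit vectors $u$ in the range of $\Gamma(t,t)$.
\item $\cT$ is finite and $\log\#\cT=o(m)$.
\item The model is fixed, $\cT$ is a compact pseudometric space, every $\Gamma(t,t)$ is positive definite, and $n^{-1/2}\sum_j(x_j-\eta)$ converges in distribution in $C(\cT,\br^2)$.
\end{enumerate}
\end{enumerate}
\end{ass}

Assumption (B2) is automatic in two cases. The first is $q\ge4$ and $n_1=O(n_2)$, which covers (A3) and also missing rates tending to one. The second is a fixed model, as shown in the proof of Corollary~\ref{cor}. Assumption (B3) prevents a nearly singular variance estimator on a tiny set from dominating the integral. Its version (a) concerns single time points only and holds for every Gaussian process. The assumptions of Baumeister et al.\ imply version (c) by their Theorem~4.

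\section{Statistical Methodology}\label{sec:methods}
The statistics under study are
\[
T_n(t)=\hat y(t)^\top(\pi\hat V(t))^+\hat y(t),\qquad I_n=\int T_n\,d\lambda,\qquad S_n=\sup_tT_n(t).
\]
A superscript $0$ marks the versions computed from $x_j-\eta$. Under $\mathcal H_0$ they equal the original ones.

Let $\xi,\xi_1,\xi_2,\dots$ be independent standard normal variables with distribution function $\Phi$. For a positive trace-class operator $K$ with eigenvalues $\kappa_i$, put $G(K)=\sum_i\kappa_i(\xi_i^2-1)$. We write $U_n\simeq U_n'$ if the bounded Lipschitz distance between the laws of $U_n/\sigma_n$ and $U_n'/\sigma_n$ tends to zero.

\begin{theorem}\label{thm:null}
Under the Assumptions, $I_n^0-d_n\simeq G(R)$.
\end{theorem}

\subsection{Level of the parametric bootstrap}
The bootstrap of Baumeister et al.\ draws $n$ independent centred Gaussian processes with covariance $\hat\Gamma_1$. It deletes the second arm for $j\in J_2$ and recomputes the statistics, which gives $I_n^\cP$ and $S_n^\cP$. The tests $\varphi_n^I$ and $\varphi_n^S$ reject if $I_n$ and $S_n$ exceed the conditional $(1-\alpha)$-quantiles of $I_n^\cP$ and $S_n^\cP$, respectively.

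For $q\ge4$ define
\[
\theta_n=\sum_{g,h=1}^2\E\ip{B_g\eps}{B_h\eps}^2,\qquad s_n=(2\theta_n/n_1)^{1/2}.
\]
Then $1/2\le\theta_n=O(1)$. For $q<4$, where (B2) forces $r_n=o(n_1)$, put $s_n=0$.

\begin{theorem}\label{thm:boot}
Under the Assumptions, and for arbitrary mean functions,
\[
I_n^\cP-d_n\simeq G(R)+s_n\xi
\]
conditionally on the data, in probability.
\end{theorem}

Adding symmetric noise to a variable does not in general raise a given upper quantile. For positive Gaussian quadratic forms it does, and this leads to the main result.

\begin{theorem}\label{thm:level}
Let the Assumptions and $\mathcal H_0$ hold, and let $0<\alpha<1/2$. Then
\[
\limsup\E\varphi_n^I\le\alpha .
\]
Moreover, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\E\varphi_n^I\to\alpha$;
\item $\sup_w|\Pr(I_n^\cP\le w\mid x)-\Pr(I_n^0\le w)|\to0$ in probability;
\item $r_n/n_1\to0$.
\end{enumerate}
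If $r_n/n_1\to\infty$, then $\E\varphi_n^I\to0$. If $r_n/n_1\to\rho\in(0,\infty)$, $\theta_n/d_n^2\to\vartheta$ and $\|R\|_\op=o(\tau_n)$, then
\[
\E\varphi_n^I\to1-\Phi\big(\Phi^{-1}(1-\alpha)\sqrt{1+\vartheta\rho}\,\big).
\]
\end{theorem}

Statement (ii) does not involve $\eta$, so it is equivalent to (iii) under alternatives as well. The level bound does not extend to $\alpha>1/2$: the proof shows that the size then tends to one if $r_n/n_1\to\infty$.

\begin{cor}\label{cor}
Let $0<\alpha<1/2$.
\begin{enumerate}
\item Fix $q'>4$ and $K$. Let $\mathcal M$ be the class of all null models, on all domains, that satisfy $\sup_t\E|\eps(t)|^{q'}\le K$ and the inequality in (B3a). If $\mathcal M$ is not empty and $n_1=O(n_2)$, then
\[
\sup_{\mathcal M}\E\varphi_n^I\to\alpha .
\]
\item In a fixed model satisfying (B1) with $q=2$ and (B3), statement (ii) holds, and so does (i) under $\mathcal H_0$. No condition on $n_1/n_2$ is needed. In particular, (B3c) alone is sufficient.
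\end{enumerate}
\end{cor}

The second part contains the bootstrap theorem of Baumeister et al.\ for $I_n$. It also covers every fixed measurable Gaussian process, including the Brownian bridges of their simulation study, which violate (A2). In that study the integral tests became more conservative as $n_1$ decreased. This is the direction given by Theorem~\ref{thm:level}.

\subsection{Power and its optimality}
The standardized signal is $\delta_n(t)=(\eta_1(t)-\eta_2(t))L(t)(1,1)^\top$. Call a sequence of tests \emph{uniformly valid} if its rejection probability has upper limit at most $\alpha$ along every sequence of null models that satisfies (B1) with $q=4$ and (B3a). For $n_1=O(n_2)$ and $\alpha<1/2$, the tests $\varphi_n^I$ have this property by Theorem~\ref{thm:level}.

\begin{theorem}\label{thm:power}
\leavevmode
\begin{enumerate}
\item Under the Assumptions, $\E\varphi_n^I\to1$ whenever $\|\delta_n\|^2/(r_n^{-1/2}+n_1^{-1/2})\to\infty$.
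\item Let $n_1=O(n_2)$, let $p_n$ be positive integers, and let $0<u_n=o(p_n^{-1/2}+n_1^{-1/2})$. For every uniformly valid sequence of tests there are Gaussian alternatives with $p_n\le r_n\le2p_n$ and $\|\delta_n\|^2=u_n$ along which its power has upper limit at most $\alpha$.
\end{enumerate}
\end{theorem}

Thus the conservativeness at large effective rank costs nothing in terms of rates. A test that detects smaller signals must exceed its level somewhere in the class.

\subsection{Supremum-type tests}
For $S_n$ we obtain a more modest extension, based on classical results for empirical processes. It removes (A3), and replaces (A1) and (A4) by the central limit theorem that they imply.

\begin{theorem}\label{thm:sup}
Under (B3c), $\sup_w|\Pr(S_n^\cP\le w\mid x)-\Pr(S_n^0\le w)|\to0$ in probability. Under $\mathcal H_0$, $\E\varphi_n^S\to\alpha$ for every $\alpha\in(0,1)$.
\end{theorem}

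\section{Two Counterexamples}\label{sec:examples}
Uniform validity of the integral tests needs four moments. For the supremum tests it fails even with Gaussian data.

\begin{prop}\label{prop:counter}
Let $\alpha\in(0,1)$.
\begin{enumerate}
\item If $2\le q<4$ and $n_1=O(n_2)$, there are null models satisfying (B1) and (B3a) along which $\E\varphi_n^I\to1$.
\item Let the two arms of $X-\eta$ be independent Brownian bridges on $[0,1]$, and let $n_2\ge n_1\ge3$. Then $\E\varphi_n^S=1$ under $\mathcal H_0$.
\end{enumerate}
\end{prop}

The process in the second part satisfies (A1) and (A4), and violates (A2) only at the endpoints. The statement concerns the supremum over the whole interval, so it does not conflict with simulations on a fixed grid.

\section{Conclusions}\label{sec:end}
For the integral-type tests, the level is protected by pointwise conditions alone. The covariance decides only whether the tests are exact or conservative, and the boundary lies at an effective rank of order $n_1$. Their separation rate is optimal on both sides of this boundary.

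Our results are asymptotic, and we have not determined the speed of convergence in Corollary~\ref{cor}. We also do not know whether (B2) is sharp when $n_2=o(n_1)$. A characterization of validity for the supremum tests remains open. The bounds of Lopes and Masini (2026) for unrestricted covariances may be useful there.

\appendix
\section{Proofs and Mathematical Theory}\label{sec:proofs}
We drop the index $n$ from $d$, $\tau$, $\sigma$, $\theta$ and $\delta$, and take $m$ large. The constants $c,C>0$ depend only on the bounds in the Assumptions. A bound with no argument $t$ and no integral holds uniformly in $t$.

\subsection{Preliminaries}
\paragraph{Standardization.}
Each $\pi$ is linear and preserves the positive semidefinite order $\preceq$. It satisfies $\tr(B\,\pi B')=\tr(B'\,\pi B)$ and $\pi(LBL)=L(\pi B)L$. For $0\ne B\succeq0$, the number $\tr((\pi B)^+B)$ is $1$ in the \textsc{anova} case and the rank of $\pi B$ otherwise.

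Standardized matrices at $t$ are regarded as operators on the range of $\pi V(t,t)$, and $\Id$ and inverses refer to this space. With $W(t)=R(t,t)$ we have
\[
W=\sum_gB_gB_g^\top,\qquad \pi W=\Id,\qquad \sum_g|B_g|^2=\tr W\in\{1,2\}.
\]
Let $\eps_j$ be the standardized version of $x_j$, including its unobserved arm. The matrix $\Lambda(t)=\E\eps(t)\eps(t)^\top$ is a projection. Let $\hat\Lambda_g(t)$ be the sample covariance matrix of the $\eps_j(t)$, $j\in J_g$. Let $\omega_g(t)$ be its smallest eigenvalue on the range of $\Lambda(t)$. Put
\[
\omega=\min\{\omega_1,\omega_2\},\qquad \cN=\{t:\omega(t)<1/2\},
\]
\[
z_j=n_g^{-1/2}B_g\eps_j\quad(j\in J_g),\qquad Z=\sum_jz_j,\qquad \hat W=L\hat VL=\sum_gB_g\hat\Lambda_gB_g^\top .
\]
The process $Z$ has covariance $R$, and $\pi\hat W\succeq\omega\,\Id$. Where $\omega>0$, we have almost surely
\begin{equation}\label{eq:basic}
T_n=(Z+\delta)^\top(\pi\hat W)^{-1}(Z+\delta),\qquad \tr\big((\pi\hat W)^{-1}\hat W\big)=\tr W .
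\end{equation}
The formula for $T_n^0$ is obtained with $\delta=0$.

\paragraph{Second-moment inequalities.}
Let $(u_j,v_j)$ be independent centred pairs of random functions, and let $K_v$ be the covariance operator of $\sum_jv_j$. In the sums below, the term $(i,j)$ is correlated only with itself and with $(j,i)$. Hence
\begin{equation}\label{eq:deg}
\begin{aligned}
\E\Big|\sum_{i\ne j}u_iv_j^\top\Big|^2&\le2\sum_i\E|u_i|^2\sum_j\E|v_j|^2,\\
\E\Big(\sum_{i\ne j}\ip{u_i}{v_j}\Big)^2&\le2\|K_v\|_\op\sum_i\E\|u_i\|^2 .
\end{aligned}
\end{equation}
For square-integrable random functions $u,v$ on any probability space,
\begin{equation}\label{eq:pert}
\|\E u\otimes u-\E v\otimes v\|_2\le2\big(\|\E v\otimes v\|_\op\E\|u-v\|^2\big)^{1/2}+\E\|u-v\|^2 .
\end{equation}
To see this, expand $u=v+w$ and sum the bound $\|\E v\ip{w}{f}\|^2\le\|\E v\otimes v\|_\op\E\ip{w}{f}^2$ over an orthonormal basis of functions $f$.

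\begin{lemma}\label{lem:cum}
Let $K_n$ be positive trace-class operators and $v_n=O(\sigma)$. If $\|K_n-R\|_\op=o(\sigma)$ and $2\|K_n\|_2^2=2\tau^2+v_n^2+o(\sigma^2)$, then $G(K_n)\simeq G(R)+v_n\xi$.
\end{lemma}
\begin{proof}
For $k\ge2$, the $k$th cumulant of $G(K)$ is $2^{k-1}(k-1)!\tr K^k$. For $k\ge3$, telescoping gives
\[
|\tr K_n^k-\tr R^k|\le k\|K_n-R\|_\op\max\{\|K_n\|_2,\tau\}^{k-1}=o(\sigma^k).
\]
After division of both variables by $\sigma$, all their cumulants therefore differ by $o(1)$, and the $k$th is at most $C^kk!$. Along any subsequence on which the cumulants converge, both laws converge to the same limit, which is determined by its moments.
\end{proof}

\paragraph{Truncation.}
Let $\psi(u)=\sup_{n,t}\E|\eps(t)|^q\ind\{|\eps(t)|^2>u\}$ and
\[
\ell=m^{2/q-1}\max\{m^{-1/q},\psi(m^{1/q})^{2/q}\}.
\]
We have $m\ell\ge m^{1/q}$, and (B2) gives $\sigma\ge cm^{2/q-1}$. Together with (B1) this yields
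\begin{equation}\label{eq:ell}
\frac1m\le\ell=o(m^{2/q-1})=o(\sigma),\qquad \E|\eps|^2\ind\{|\eps|^2>m\ell\}\le(m\ell)^{1-q/2}\psi(m\ell)\le\ell .
\end{equation}
Put $\chi_j(t)=\ind\{|\eps_j(t)|^2\le m\ell\}$, $a_j=z_j\chi_j-\E z_j\chi_j$ and $b_j=z_j-a_j$. Then
\[
|a_j|^2\le8\ell,\qquad \sum_j\E|a_j|^2\le2,\qquad \sum_j\E|b_j|^2\le\sum_j\E|z_j|^2(1-\chi_j)\le2\ell .
\]
Let $R'$ be the covariance operator of $\sum_ja_j$ and $\tau'=\|R'\|_2\le2$. By \eqref{eq:pert},
\begin{equation}\label{eq:Rprime}
\|R'-R\|_2\le C(\sqrt{\ell\tau}+\ell)=o(\sigma),\qquad \tau'\le C(\tau+\ell).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:null}}
We first discard the set $\cN$, then remove the studentization, and finally replace the summands by Gaussian ones.

\begin{lemma}\label{lem:N}
Under (B1), $\Pr(t\in\cN)\le Ce^{-cm}$. If (B3) holds too, then $\int_\cN T_n^0\,d\lambda=o_P(1/m)$.
\end{lemma}
\begin{proof}
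The matrix $\hat\Lambda_g$ is a $U$-statistic with the positive semidefinite kernel $(\eps_i-\eps_j)(\eps_i-\eps_j)^\top/2$. Multiply this kernel by $\ind\{|\eps_i|+|\eps_j|\le K_0\}$. By (B1), the mean of the new kernel is $\succeq\frac56\Lambda$ for a large constant $K_0$. The inequality of Hoeffding (1963) for bounded $U$-statistics, applied to each entry, gives
\begin{equation}\label{eq:hoeff}
\Pr(\omega_g<2/3)\le Ce^{-cn_g}.
\end{equation}
This proves the first claim. Under (B3b), a union bound shows that $\cN$ is empty with probability tending to one.

Under (B3c), $\Gamma$ is the covariance of a continuous Gaussian process and is therefore continuous. So $\eps$ satisfies the central limit theorem in $C(\cT,\br^2)$. The squares of a Donsker class with bounded means form a Glivenko--Cantelli class in probability (van der Vaart and Wellner, 1996, Lemma 2.10.14). Applied to the variables $u^\top\eps(t)$ with $|u|=1$, this gives
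\begin{equation}\label{eq:unif}
\sup_t|\hat\Lambda_g(t)-\Id|\to0\quad\text{in probability}.
\end{equation}
Again $\cN$ is empty with probability tending to one.

Now assume (B3a), and fix $t$ with $\Lambda(t)$ of rank two. Let $e=\eps_2-\eps_1$, $e'=\eps_3-\eps_1$ and $0<h<1$. Outside an event of probability at most $2Kh^{1/K}+8h$, three bounds hold: $|e|>h$, the distance of $e'$ from $\br e$ exceeds $h$, and $|e|^2+|e'|^2\le1/h$.

The centred scatter matrix of $\eps_1,\eps_2,\eps_3$ is $\succeq(ee^\top+e'e'^\top)/3$. Dividing determinant by trace shows that its smallest eigenvalue is then at least $h^5/3$. This eigenvalue is thus below $y$ with probability at most $Cy^c$. In rank one the same follows from $|e|>h$.

Scatter matrices increase when observations are added. With $k$ disjoint triples we get $\Pr(n_g\omega_g<y)\le(Cy^c)^k$. A fixed $k>2/c$ gives $\E\omega_g^{-2}\le Cn_g^2$.

Let $\omega_{g,j}$ be the version of $\omega_g$ computed without observation $j\in J_g$. It is independent of $\eps_j$, and $\omega_g\ge\frac34\omega_{g,j}$. Therefore
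\[
\omega_g^{-1}\ind\{\omega_g<1/2\}\le\tfrac43\,\omega_{g,j}^{-1}\ind\{\omega_{g,j}<2/3\}.
\]
By \eqref{eq:hoeff} and the Cauchy--Schwarz inequality, the right side has mean at most $Cn_ge^{-cn_g}$. Also $|Z|^2\le2|\sum_{j\notin J_g}z_j|^2+2n_g\sum_{j\in J_g}|z_j|^2$. Since $T_n^0\le|Z|^2/\omega$, independence yields $\E T_n^0\ind_\cN\le C\sum_gn_g^2e^{-cn_g}=o(1/m)$.
\end{proof}

Put $H=(\pi\hat W)^{-1}-\Id$ outside $\cN$ and $H=0$ on $\cN$. Then $|H|\le C$. Let $Q=\sum_{i\ne j}\ip{a_i}{a_j}$.

\begin{lemma}\label{lem:lin}
We have $\E|H|^2\le C\ell$ and
\[
\E\Big|\int_{\cN^c}T_n^0\,d\lambda-d-Q\Big|\le C(\ell+\sqrt{\ell\tau}).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: cancellation of the diagonal.} Let $D=\sum_jz_jz_j^\top$, $U=\sum_{i\ne j}z_iz_j^\top$ and $U_a=\sum_{i\ne j}a_ia_j^\top$. A direct calculation gives
\[
D-\hat W=\sum_g\frac1{n_g-1}\sum_{i\ne j\in J_g}z_iz_j^\top .
\]
By \eqref{eq:deg},
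\begin{equation}\label{eq:U}
\E|D-\hat W|^2\le C\ell^2,\qquad \E|U|^2+\E|U_a|^2\le C,\qquad \E|U-U_a|^2\le C\ell .
\end{equation}
Since $ZZ^\top=\hat W+U+(D-\hat W)$, Equation~\eqref{eq:basic} shows that, outside $\cN$,
\[
T_n^0=\tr W+\tr U+\tr(HU)+\tr\big((\Id+H)(D-\hat W)\big).
\]
The last term has absolute mean $O(\ell)$. So does $(\tr W+\tr U)\ind_\cN$, by Lemma~\ref{lem:N}. Further,
\[
\int\tr U\,d\lambda-Q=\sum_{i\ne j}\ip{b_i}{z_j+a_j}
\]
has second moment at most $C\ell(\tau+\ell)$ by \eqref{eq:deg} and \eqref{eq:Rprime}. It remains to bound $\int\tr(HU)\,d\lambda$.

\emph{Step 2: linearization of $H$.} Let
\[
F_j=\pi(z_jz_j^\top\chi_j-\E z_jz_j^\top\chi_j),\qquad F=\sum_jF_j,\qquad F'=\pi\hat W-\Id-F .
\]
The $F_j$ are independent and centred, with $|F_j|\le C\ell$ and $\sum_j\E|F_j|^2\le C\ell$. Hence $\E|F|^4\le C\ell^2$. Since $\E D=W$,
\[
|F'|\le C\Big(|D-\hat W|+\ell+\sum_j|z_j|^2(1-\chi_j)\Big).
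\]
As $a_j$ is bounded, $\E(|U_a|\mid\eps_j)\le C$ for every $j$. Together with \eqref{eq:U} this gives
\begin{equation}\label{eq:key}
\E(1+|U_a|)(|F|^2+|F'|)\le C\ell .
\end{equation}
Outside $\cN$ we have $H=-(\Id+H)(F+F')$. Because $H$ is bounded, it follows that everywhere
\[
|H|^2\le C(|F|^2+|F'|),\qquad |H+F|\le C(|F|^2+|F'|)+|F|\ind_\cN .
\]
The first bound and \eqref{eq:key} give $\E|H|^2\le C\ell$, so that $\E|H||U-U_a|\le C\ell$. The second bound, \eqref{eq:key} and Lemma~\ref{lem:N} give $\E|H+F||U_a|\le C\ell$. Thus $\E|\tr(HU)+\tr(FU_a)|\le C\ell$.

\emph{Step 3: the cubic term.} Write $F_ia_i=\gamma_i+c_i$ with $\gamma_i=\E F_ia_i$. Then
\[
\int\tr(FU_a)\,d\lambda=\sum_{i,j,k\text{ distinct}}\ip{a_i}{F_ka_j}+2\sum_{i\ne j}\ip{c_i}{a_j}+2\sum_{i\ne j}\ip{\gamma_i}{a_j}.
\]
In the first sum, terms with different index sets are orthogonal. Its second moment is therefore at most $6\sum\E\ip{a_i}{F_ka_j}^2$. Take the three factors from independent copies of the sample, and extend the sum to all triples. This gives the bound
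\[
6\iint\E\tr\big(F(s)R'(s,t)F(t)R'(t,s)\big)\,d\lambda(s)\,d\lambda(t)\le C\ell\tau'^2 .
\]
The second sum has second moment at most $C\ell^2\tau'$, by \eqref{eq:deg} and $\sum_i\E\|c_i\|^2\le C\ell^2$.

For the third sum, the Cauchy--Schwarz inequality gives $\sum_i|\gamma_i(t)|\le C\sqrt\ell$. With $\gamma=\sum_i\gamma_i$, the sum equals $\sum_j\ip{\gamma-\gamma_j}{a_j}$. Its second moment is at most $2\tau'(\|\gamma\|^2+\sum_j\|\gamma_j\|^2)\le C\ell\tau'$. The lemma now follows from \eqref{eq:Rprime}.
\end{proof}

By the two lemmas and \eqref{eq:ell}, $I_n^0-d=Q+o_P(\sigma)$. We finish with Lindeberg's method, which Xu et al.\ (2014) and Wang and Xu (2022) also use for quadratic forms.

Replace the $a_j$ one at a time by independent centred Gaussian functions $a_j'$ with the same covariance operators. In step $j$, the form depends on $a_j$ through $2\ip{a_j}{\Sigma_j}$, where $\Sigma_j$ is the sum of the other current summands. Given those summands, the replacement preserves the first two moments of this term. It increases the third absolute moment by at most a constant factor.

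Given $a_j$, the variable $\ip{a_j}{\Sigma_j}$ is a sum of independent centred terms, each Gaussian or bounded by $8\ell$. Its variance is at most $v_j=\ip{a_j}{R'a_j}\le8\ell\tau'$. By Rosenthal's inequality and $\sum_j\E v_j=\tau'^2$,
\[
\sum_j\E|\ip{a_j}{\Sigma_j}|^3\le C\sum_j\E(v_j^{3/2}+\ell v_j)\le C\tau'^2(\sqrt{\ell\tau'}+\ell)=o(\sigma^3).
\]
The replacements therefore change the characteristic function of $Q/\sigma$ by $o(1)$ at each point. The variances are bounded, so $Q\simeq\sum_{i\ne j}\ip{a_i'}{a_j'}$. The last sum equals
\[
\Big(\Big\|\sum_ja_j'\Big\|^2-\tr R'\Big)-\sum_j\big(\|a_j'\|^2-\E\|a_j'\|^2\big).
\]
The first term has the law of $G(R')$. The second has variance at most $2\tau'^2/m=o(\sigma^2)$, since the summands are identically distributed within groups. Finally, $G(R')\simeq G(R)$ by \eqref{eq:Rprime} and Lemma~\ref{lem:cum}. \qed

\subsection{Proof of Theorem~\ref{thm:boot}}
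\begin{lemma}\label{lem:gauss}
If $X$ is Gaussian and $m\ge7$, then $\E|I_n^0-\|Z\|^2|\le C(m^{-1}+\tau m^{-1/2})$ with an absolute constant $C$. Points with $\Gamma(t,t)=0$ are allowed.
\end{lemma}
\begin{proof}
At such points all terms vanish. Elsewhere $\omega^{-1}\le\sum_g\tr\hat\Lambda_g^+$. Each trace is a sum of $k\le2$ variables distributed as $(n_g-1)/\chi^2_{n_g-k}$. Hence $\E\omega^{-2}\le C$.

The process $Z$ is independent of $\omega$ and of $F=\pi\hat W-\Id$, and $\E|F|^4\le Cm^{-2}$. In the expansion
\[
(\pi\hat W)^{-1}=\Id-F+F(\pi\hat W)^{-1}F,
\]
the last term thus contributes at most $C/m$ in absolute mean.

Given $F$, the variance of $\ip{Z}{FZ}$ is $2\iint\tr(F(s)R(s,t)F(t)R(t,s))\,d\lambda\,d\lambda$. This has expectation at most $C\tau^2/m$. The conditional mean is $\int\tr(FW)\,d\lambda=\int\tr(\hat W-W)\,d\lambda$. Let $R_g$ be the covariance operator of $B_g\eps$, so that $R=R_1+R_2$. By the Wishart representation, the conditional mean is centred with variance $\sum_g2\|R_g\|_2^2/(n_g-1)\le C\tau^2/m$.
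\end{proof}

\paragraph{Reduction to an estimated operator.}
We condition on the full sample, which does not change the bootstrap law. Let $\hat y^\cP$ be the bootstrap version of $\hat y$, and let $\tilde R$ be the conditional covariance of the Gaussian process $L\hat y^\cP$. Put $M(t)=(\pi\tilde R(t,t))^{-1/2}$ outside $\cN$ and $M=0$ on $\cN$. Then $|M|\le C$. The process $ML\hat y^\cP$ has conditional covariance
\[
\hat R(s,t)=M(s)\tilde R(s,t)M(t),\qquad \tr\hat R=\int_{\cN^c}\tr W\,d\lambda=d+O(\lambda(\cN)).
\]
Let $Z^\cP$ and $\tau^\cP$ be the versions of $Z$ and $\tau$ in the Gaussian model with covariance $\hat\Gamma_1$. Outside $\cN$ we have $|Z^\cP|=|ML\hat y^\cP|$. Everywhere, $Z^\cP(t)$ is Gaussian with conditional second moment at most $2$.

It follows that $\|Z^\cP\|^2-\|ML\hat y^\cP\|^2$ has conditional $L^2$-norm at most $C\lambda(\cN)$. Comparing standard deviations gives $\tau^\cP\le\|\hat R\|_2+C\lambda(\cN)$. By Lemma~\ref{lem:gauss}, $I_n^\cP-d$ differs from a variable with the conditional law of $G(\hat R)$ by at most
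\[
C\big(m^{-1}+\|\hat R\|_2m^{-1/2}+\lambda(\cN)\big)
\]
in conditional absolute mean. Here $\E\lambda(\cN)\le Ce^{-cm}$. By Lemma~\ref{lem:cum}, applied along almost surely convergent subsequences, it suffices to prove
\begin{equation}\label{eq:goal}
\|\hat R-R\|_\op=o_P(\sigma),\qquad 2\|\hat R\|_2^2=2\tau^2+s_n^2+o_P(\sigma^2).
\end{equation}

Number the complete pairs $1,\dots,n_1$, and let $Y_j=\sum_g(B_g\eps_j)\otimes(B_g\eps_j)$. Then $\E Y_j=R$ and $\tr Y_j\le2\|\eps_j\|^2$. For $q\ge4$ we have $\theta=\E\tr(Y_1^2)\le C$. Since $Y_1$ has rank at most two, also $\theta\ge d^2/2\ge1/2$.

Let $\bar Y$ be the average of the $Y_j$ and $\Delta=\bar Y-R$. The operators $\tilde R$ and $\bar Y$ differ only through centring and the factor $n_1/(n_1-1)$. Hence $\|\tilde R-\bar Y\|_1=O_P(1/n_1)$.

By (B1), the law of large numbers for $\hat\Lambda_1(t)$ holds in mean, uniformly in $t$. With Lemma~\ref{lem:N} this gives $\sup_t\E|M(t)-\Id|^2\to0$. Thus $\iint|M(s)-\Id|^2|R(s,t)|^2\,d\lambda\,d\lambda=o_P(\tau^2)$, and
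\begin{equation}\label{eq:M}
\|\hat R-R-\Delta\|_2^2\le o_P(\sigma^2)+C\iint|M(s)-\Id|^2|\Delta(s,t)|^2\,d\lambda(s)\,d\lambda(t).
\end{equation}
By passing to subsequences, we may assume that $n_1\tau^2$ tends to infinity or is bounded.

\paragraph{The case $n_1\tau^2\to\infty$.}
Here $s_n=o(\sigma)$. By \eqref{eq:M}, it is enough to show $\|\Delta\|_2=o_P(\sigma)$. For $q\ge4$ this follows from $\E\|\Delta\|_2^2\le C/n_1$.

For $q<4$, define $Y_j'$ and $\bar Y'$ with $\eps_j\chi_j$ in place of $\eps_j$. By \eqref{eq:ell},
\[
\E\|\bar Y'-\E Y_1'\|_2^2\le Cm^{-1}(m\ell)^{2-q/2}=o(m^{4/q-2})=o(\sigma^2).
\]
Inequality \eqref{eq:pert}, applied for each $g$, gives $\|\E Y_1'-R\|_2\le C(\sqrt{\ell\tau}+\ell)$. In particular $\|\bar Y'\|_\op=O_P(\sigma)$. The same inequality under the empirical measure gives $\|\bar Y-\bar Y'\|_2=O_P(\sqrt{\ell\sigma}+\ell)$. All three differences are $o_P(\sigma)$.

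\paragraph{The case $n_1\tau^2=O(1)$.}
Now $\tau\to0$ and $\sigma\asymp n_1^{-1/2}$. Assumption (B2) gives $m\le n_1=O(m^{2-4/q})$, so $q\ge4$. Hence $(\tr Y_1)^2$ and $|Y_1(s,t)|^2$ are uniformly integrable.

So is $n_1|\Delta(s,t)|^2$: split each summand into a centred bounded part, whose normalized sum has a bounded fourth moment, and a remainder that is small in $L^2$. As $M-\Id$ is bounded and tends to zero in probability uniformly in $s$, the integral in \eqref{eq:M} has expectation $o(1/n_1)$. It remains to prove
\begin{equation}\label{eq:three}
n_1\|\Delta\|_\op^2=o_P(1),\qquad n_1\|\Delta\|_2^2=\theta+o_P(1),\qquad n_1\tr(R\Delta)=o_P(1).
\end{equation}

Writing $Y_1Y_2=Y_1^{1/2}(Y_1^{1/2}Y_2^{1/2})Y_2^{1/2}$, we find
\[
\|Y_1Y_2\|_1^2\le\tr(Y_1)\tr(Y_2)\tr(Y_1Y_2)\le(\tr Y_1)^2(\tr Y_2)^2 .
\]
The middle expression tends to zero in probability, because $\E\tr(Y_1Y_2)=\tau^2\to0$. The last one is uniformly integrable. Thus $\E\|Y_1Y_2\|_1^2\to0$. With $\dot Y_j=Y_j-R$, the conditional Jensen inequality gives $\E\|\dot Y_1\dot Y_2\|_1^2\to0$. Now write
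\[
n_1\Delta^2=\frac1{n_1}\sum_j\dot Y_j^2+\frac1{n_1}\sum_{i\ne j}\dot Y_i\dot Y_j .
\]
By orthogonality, the trace and the Hilbert--Schmidt norm of the second term have second moments at most $2\E\|\dot Y_1\dot Y_2\|_1^2\to0$.

To the first term we apply the weak law of large numbers for uniformly integrable arrays in a Hilbert space. The term differs from $\E\dot Y_1^2$ by $o_P(1)$ in Hilbert--Schmidt norm, and their traces differ by $o_P(1)$ as well. Moreover,
\[
\tr\E\dot Y_1^2=\theta-\tau^2,\qquad \|\E\dot Y_1^2\|_2^2=\E\|\dot Y_1\dot Y_2\|_2^2\to0 .
\]
Since $\|\Delta\|_\op^2\le\|\Delta^2\|_2$, the first two claims in \eqref{eq:three} follow.

Finally, $\tr(RY_1)/\tau$ lies between $0$ and $\tr Y_1$ and has mean $\tau\to0$. Its second moment therefore tends to zero. So the centred variable $\tr(R\Delta)$ has variance $o(\tau^2/n_1)=o(n_1^{-2})$. This proves \eqref{eq:three} and hence \eqref{eq:goal}. \qed

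\subsection{Proofs of Theorem~\ref{thm:level} and Corollary~\ref{cor}}
Let $\gamma$ be the standard Gaussian measure on $\br^k$. Ehrhard (1983) proved that, for nonempty closed convex sets $A,A'$ and $0<w<1$,
\[
\Phi^{-1}\big(\gamma(wA+(1-w)A')\big)\ge w\,\Phi^{-1}(\gamma(A))+(1-w)\,\Phi^{-1}(\gamma(A')),
\]
whenever the right side is defined. Apply this to sublevel sets. If $F$ is the distribution function of a convex function of a Gaussian vector, then $\Phi^{-1}\circ F$ is concave on $\{0<F<1\}$. Kwapie\'n (1994) used this concavity to compare medians with means. We use it to compare quantiles.

\begin{lemma}\label{lem:ehr}
Let $G(K_n)$ converge in distribution to $G$, where $\|K_n\|_2\to c\in(0,\infty)$. The distribution function $F$ of $G$ is continuous, and strictly increasing on $\{F>0\}$. If $\xi$ is independent of $G$, $s>0$ and $F(y)>1/2$, then $\Pr(G+s\xi\le y)<F(y)$.
\end{lemma}
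\begin{proof}
We have $|\E e^{iuG(K)}|=\prod_j(1+4u^2\kappa_j^2)^{-1/4}\le(1+4u^2\|K\|_2^2)^{-1/4}$. The characteristic function of $G$ therefore vanishes at infinity, and $F$ is continuous.

We may take the $K_n$ to have finite rank. Passing to the limit in Ehrhard's inequality shows that $f=\Phi^{-1}\circ F$ is concave on the open interval $\{0<F<1\}$. It tends to $+\infty$ at the right end. By concavity, this end is $+\infty$ and $f$ is strictly increasing.

Let $b>0$ be the slope of a supporting line of $f$ at $y$. Then $F(y+h)\le\Phi(f(y)+bh)$ for all real $h$. Since $f(y)>0$,
\[
\Pr(G+s\xi\le y)\le\E\Phi(f(y)-bs\xi)=\Phi\Big(\frac{f(y)}{\sqrt{1+b^2s^2}}\Big)<F(y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Every subsequence has a further one along which $\tau/\sigma\to c$, $s_n/\sigma\to s$, and $G(R)/\sigma$ converges in distribution to some $G$ with finite variance. Along it, $s=0$ holds exactly when $r_n/n_1\to0$, and then $c=1$. Likewise, $c=0$ holds exactly when $r_n/n_1\to\infty$, and then $G=0$ and $s>0$.

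By Theorem~\ref{thm:null}, $(I_n^0-d)/\sigma$ converges to $G$. By Theorem~\ref{thm:boot}, the conditional law of $(I_n^\cP-d)/\sigma$ converges in probability to that of $G+s\xi$. The latter law is continuous and has a unique $(1-\alpha)$-quantile $y^*$. The normalized critical value thus converges to $y^*$ in probability. There are three cases.
\begin{itemize}
\item If $s=0$, the two limits coincide and are continuous. This gives (i) and, by P\'olya's theorem, (ii).
\item If $c=0$, then $y^*=s\Phi^{-1}(1-\alpha)$. The size tends to $0$ for $\alpha<1/2$, and to $1$ for $\alpha>1/2$.
\item If $c,s>0$, choose $y$ with $F(y)=1-\alpha>1/2$. Lemma~\ref{lem:ehr} gives $y^*>y$. The size tends to $1-F(y^*)<\alpha$.
\end{itemize}
This proves the level bound and shows that (iii) implies (i) and (ii). If (iii) fails, some subsequence has $s>0$, and (i) fails along it. So does (ii), because $G$ and $G+s\xi$ have different variances.

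If $\|R\|_\op=o(\tau)$, the cumulants of $G(R)/\tau$ of order three and higher vanish in the limit, so $G$ is normal. The last formula then follows from $s_n^2/(2\tau^2)=\theta r_n/(d^2n_1)\to\vartheta\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We start with part 2. In a fixed model, the covariance operator of $\eps$ is a fixed trace-class operator. Split it into positive operators $K'+K''$, where $K'$ has finite rank $k$ and $\tr K''\le1/4$. Regard the $B_g$ as multiplication operators. Then
\[
R\succeq\sum_gB_gK'B_g^\top .
\]
The right side has rank at most $2k$ and trace at least $d-2\tr K''\ge1/2$. Hence $\tau^2\ge1/(8k)$ for all $n_1,n_2$. So $r_n$ is bounded, and both (B2) and (iii) hold. Under (B3c), $\eps$ is mean-square continuous on a compact space, which implies (B1) with $q=2$.

For part 1, every sequence of models in $\mathcal M$ satisfies the Assumptions with $q=4$. Apply Theorem~\ref{thm:level} to models whose size is within $1/n$ of the supremum. This bounds the upper limit by $\alpha$. Any fixed member of $\mathcal M$ gives the matching lower limit, by part 2.
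\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}
\paragraph{Upper bound.}
Let $H'=(\Id+H)\ind_{\cN^c}-\Id$. Lemmas~\ref{lem:N} and \ref{lem:lin} give $\E|H'|^2\le C\ell$. Since $T_n\ge0$, Equation~\eqref{eq:basic} yields
\[
I_n\ge\int_{\cN^c}T_n^0\,d\lambda+\|\delta\|^2+2\ip{\delta}{Z}+2\ip{\delta}{H'Z}+\ip{\delta}{H'\delta}.
\]
The integral is $d+O_P(\sigma)$, and $\Var\ip{\delta}{Z}\le\tau\|\delta\|^2$. The last two terms are $O_P(\sqrt\ell\,\|\delta\|)$ and $O_P(\sqrt\ell\,\|\delta\|^2)$.

The hypothesis is equivalent to $\|\delta\|^2/\sigma\to\infty$, so $I_n\ge d+(1-o_P(1))\|\delta\|^2$. The critical value is $d+O_P(\sigma)$ by Theorem~\ref{thm:boot}. This proves part 1 for every $\alpha\in(0,1)$.

\paragraph{Lower bound.}
We combine two classical devices, a mixture over signs (Ingster and Suslina, 2003) and a rare contamination (Bahadur and Savage, 1956).

Let $\cT=\{1,\dots,p\}$ carry the uniform distribution. Under $P_0$, let all $2p$ coordinates of $X$ be independent and standard normal. For $e\in\{-1,1\}^p$ and $\beta>0$, obtain $P_e$ by subtracting $\beta e$ from the second arm.

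Here $W$ does not depend on $t$, and $r_n=p(\tr W)^2/|W|^2\in[p,2p]$. Since $n_1=O(n_2)$, both eigenvalues of $V(t,t)$ are of order $1/n_1$. Hence $\|\delta\|^2\asymp n_1\beta^2$, and this norm does not depend on $e$.

Consider the uniform mixture over $e$ of the laws of the observed sample under $P_e$. Its $\chi^2$-divergence from the law under $P_0$ is
\begin{equation}\label{eq:chi}
\cosh(n_1\beta^2)^p-1\le\exp(pn_1^2\beta^4/2)-1 .
\end{equation}

Next suppose that $\beta=hn_1^{1/q-1}$ with $h\to0$. Obtain $\tilde P_e$ from $P_e$ by adding $n_1^{1/q}e$ to the second arm on an independent event of probability $h/n_1$. The added term has mean $\beta e$, so $\tilde P_e$ is a null model. At each $t$, the added term has $q$th absolute moment $h\to0$. Thus (B1) holds with exponent $q$, and the Gaussian component ensures (B3a). Only $n_1$ second arms are observed. The laws of the observed sample therefore satisfy
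\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}(P_e,\tilde P_e)\le h\to0 .
\end{equation}

Now take $p=p_n$ and choose $\beta$ with $\|\delta\|^2=u_n$. Along indices with $p_n\le n_1$, we have $u_n=o(p_n^{-1/2})$, and \eqref{eq:chi} tends to zero. The power averaged over $e$ is then at most $\alpha+o(1)$, and so is the power at some $e$.

Along indices with $p_n>n_1$, we have $u_n=o(n_1^{-1/2})$, which means $\beta=o(n_1^{-3/4})$. Then \eqref{eq:tv} with $q=4$ bounds the power by $\alpha+o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:sup}}
Let $\mathbb Z$ be the Gaussian limit of $n^{-1/2}\sum_j\eps_j$, with independent copies $\mathbb Z_1,\mathbb Z_2$. The seminorms
\[
\nu_n(f_1,f_2)=\sup_t|B_1(t)f_1(t)+B_2(t)f_2(t)|
\]
are $\sqrt2$-Lipschitz on $C(\cT,\br^4)$, whatever $n_1$ and $n_2$ are. By \eqref{eq:basic}, \eqref{eq:unif} and the central limit theorem, the bounded Lipschitz distance between the laws of $(S_n^0)^{1/2}$ and $\nu_n(\mathbb Z_1,\mathbb Z_2)$ tends to zero.

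Multiplied by $\Gamma(t,t)^{-1/2}$, a bootstrap curve has the conditional law of
\[
(n_1-1)^{-1/2}\sum_{j\in J_1}\xi_j(\eps_j-\bar\eps),
\]
where $\bar\eps$ is the mean over $J_1$. For a Donsker class, the Gaussian multiplier process converges conditionally to the limit of the empirical process, in bounded Lipschitz distance and in probability (van der Vaart and Wellner, 1996, Theorem 2.9.6). As $\sup_t|\bar\eps(t)|=o_P(1)$, every subsequence has a further one along which the above conditional laws converge almost surely to the law of $\mathbb Z$.

Fix such a realization. By Skorokhod's representation and Fernique's theorem, these Gaussian laws can be coupled with $\mathbb Z$ so that the supremum distance tends to zero in mean square. The law of large numbers for $\mathbb Z\mathbb Z^\top$ in the space of continuous functions then yields \eqref{eq:unif} for the bootstrap sample. The normalized bootstrap group means are independent, and each has the law of a single bootstrap curve. So the conditional law of $(S_n^\cP)^{1/2}$ also approaches that of $\nu_n(\mathbb Z_1,\mathbb Z_2)$.

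It remains to show that the distribution functions $F_n$ of $\nu_n(\mathbb Z_1,\mathbb Z_2)$ are uniformly equicontinuous. Since $W(t)$ has an eigenvalue of at least $1/2$, we have for $y>0$
\[
0<\Pr\Big(\sqrt2\sup_t|(\mathbb Z_1(t),\mathbb Z_2(t))|\le y\Big)\le F_n(y)\le\Pr(|\xi|\le\sqrt2\,y)<1 .
\]
The functions $\Phi^{-1}\circ F_n$ are concave on $(0,\infty)$, by Ehrhard's inequality and approximation by finite maxima. By the display they are locally bounded, and hence locally Lipschitz, uniformly in $n$. The display also controls $F_n$ near zero and infinity. Equicontinuity follows. Both approximations thus hold in Kolmogorov distance, which gives both assertions. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}
\paragraph{Part 1.}
Use the models $P_e$ and $\tilde P_e$ above with $p=n_1$ and $h=1/\log n_1$. Since $q<4$, under $P_e$ we have
\[
\|\delta\|^2/\sigma\asymp h^2n_1^{2/q-1/2}\to\infty .
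\]
The Gaussian models $P_e$ satisfy the Assumptions with exponent four, so $\E\varphi_n^I\to1$ under $P_e$ by Theorem~\ref{thm:power}. By \eqref{eq:tv}, the same holds under the null models $\tilde P_e$.

\paragraph{Part 2.}
The statistic $T_n^0(t)$ is a fixed scale-invariant function $f$ of the vector of observed bridges at $t$. This vector can be written as $(1-t)\mathbb W(t/(1-t))$ with a multivariate Brownian motion $\mathbb W$. Hence $S_n^0=\sup_{u>0}f(\mathbb W(u))$.

The law of $f(\mathbb W(u))$ does not depend on $u$. Its support is unbounded, because $Z(t)$ is a nondegenerate Gaussian vector independent of $\hat W(t)$. For every $w$, the event that $f(\mathbb W(1/k))>w$ for infinitely many $k$ thus has positive probability. By Blumenthal's zero-one law it has probability one. So $S_n^0=\infty$ almost surely.

On the other hand, $\hat\Gamma_1$ has rank at most $n_1-1$. The bootstrap curves can therefore be written as $\Psi(t)\zeta_j$, where $\Psi(t)$ is a $2\times(n_1-1)$ matrix determined by the data and the $\zeta_j$ are independent standard normal vectors. Since $n_g\ge n_1$, the sample covariance matrix $C_g$ of the $\zeta_j$ in group $g$ is almost surely invertible.

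There is thus a finite random $\kappa$, not depending on $t$, with $\bar\zeta_g\bar\zeta_g^\top\preceq\kappa\,C_g/n_g$ for $g=1,2$. It follows that $\hat y^\cP(t)\hat y^\cP(t)^\top\preceq2\kappa\hat V^\cP(t)$ for all $t$, and
\[
S_n^\cP\le2\kappa\sup_t\tr\big((\pi\hat V^\cP(t))^+\hat V^\cP(t)\big)\le4\kappa .
\]
The critical value is finite, and the test rejects almost surely. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Amro, L., Pauly, M., \& Ramosaj, B. (2021). Asymptotic-based bootstrap approach for matched pairs with missingness in a single arm. \emph{Biometrical Journal}, 63, 1389--1405.
\item Bahadur, R. R., \& Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics}, 27, 1115--1122.
\item Bai, Z., \& Saranadasa, H. (1996). Effect of high dimension: By an example of a two sample problem. \emph{Statistica Sinica}, 6, 311--329.
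\item Baumeister, M., Pauly, M., \& Smaga, \L. (2026). Inference for functional matched pairs with missingness in a single arm. arXiv:2611.37208.
\item Chakraborty, N., \& Das, S. (2026). Berry--Esseen bounds and bootstrap approximations for the Hilbert-space norm of $U$-statistics. arXiv:2608.25463.
\item Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Mathematica Scandinavica}, 53, 281--301.
\item Fang, X., \& Koike, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. \emph{Annals of Applied Probability}, 34. arXiv:2009.00339.
\item Feng, L., Zou, C., Wang, Z., \& Zhu, L. (2015). Two-sample Behrens--Fisher problem for high-dimensional data. \emph{Statistica Sinica}, 25, 1297--1312.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 13--30.
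\item Ingster, Yu. I., \& Suslina, I. A. (2003). \emph{Nonparametric goodness-of-fit testing under Gaussian models}. Springer.
\item Kwapie\'n, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. In \emph{Probability in Banach spaces, 9} (pp.\ 271--272). Birkh\"auser.
\item Lopes, M. E., \& Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.
\item Naumov, A., Samsonov, S., Spokoiny, V., \& Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.
\item Smaga, \L. (2020). A note on repeated measures analysis for functional data. \emph{AStA Advances in Statistical Analysis}, 104, 117--139.
\item Srivastava, M. S., \& Du, M. (2008). A test for the mean vector with fewer observations than the dimension. \emph{Journal of Multivariate Analysis}, 99, 386--402.
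\item van der Vaart, A. W., \& Wellner, J. A. (1996). \emph{Weak convergence and empirical processes}. Springer.
\item Wang, R., \& Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. \emph{Biometrika}, 109, 1117--1132.
\item Xu, M., Zhang, D., \& Wu, W. B. (2014). $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.
\item Zhang, L., Zhu, T., \& Zhang, J.-T. (2020). A simple scale-invariant two-sample test for high-dimensional data. \emph{Econometrics and Statistics}, 14, 131--144.
\end{list}

\end{document}
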